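\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\mathcal L}
\newcommand{\cm}{\mathcal M}
\newcommand{\cs}{\mathcal S}
\newcommand{\cw}{\mathcal W}
\newcommand{\cx}{\mathcal X}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
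\numberwithin{equation}{section}

\title[The Regime Switching Nash System by the Maximum Principle]{Well-Posedness of the $N$-Player Nash System with Regime Switching by the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Wang and Chakraborty that the Nash system of an $N$-player stochastic differential game with regime switching has a unique bounded solution with bounded gradient. Actions are unbounded and enter the drift affinely, with bounded coefficients. The running costs are strongly convex with quadratic growth, the terminal costs are bounded and Lipschitz, and the volatility is uncontrolled, uniformly elliptic and Lipschitz. The solution is a strong solution, and it is classical under mild further regularity of the data, including continuity in time. The main step is a H\"older estimate, obtained by comparing two explicit functions of a pair of points. All bounds on the nonlinear system come from the linear weak maximum principle. We use no Krylov--Safonov estimates, BMO martingales, hole-filling or heat kernel bounds to derive them.
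\end{abstract}

\maketitle

\section{Introduction}

Markovian Nash equilibria of a stochastic differential game are described by the Nash system, which has one Hamilton--Jacobi--Bellman equation for each player. If the environment switches between finitely many regimes, there is one equation for each player and each regime. Unbounded actions with quadratic costs couple these equations through terms that are quadratic in the gradients. This growth is critical for parabolic systems, and in general a bound on the solution gives no bound on its gradient. The main theorem of Wang and Chakraborty \cite[Theorem 2.14]{WC} asserts that the regime switching Nash system nevertheless has a unique bounded solution with bounded gradient. This paper gives an elementary proof of that theorem.

The existing proofs for such systems establish a H\"older estimate and then upgrade it to a gradient bound. Bensoussan and Frehse \cite{BF00,BF02} obtain the H\"older estimate from exponential test functions, Green function bounds and hole-filling. Xing and \v{Z}itkovi\'c \cite{XZ} extend that method to systems with a Lyapunov function, and Jackson \cite{J1} derives gradient bounds and equilibria from their estimate. The proof in \cite{WC} follows Carmona and Delarue \cite[Proposition 6.26]{CD}. It passes through BMO bounds, a change of measure, the Krylov--Safonov estimates, a weighted energy estimate and the differentiation of a transition density. The simplest earlier route known to us is that of Jackson \cite{J2}. It combines the Krylov--Safonov estimates with sliceability in BMO in an induction over the components, and then bounds the gradient through linear BSDE systems with BMO coefficients. The results of \cite{BF02,XZ,J1,J2} allow more general nonlinearities than the game requires, and we do not reprove them in that generality.

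We work instead with the differences $u_i(t,x)-u_i(t,y)$ of the value functions at two points.

\smallskip\noindent
{\bf A two-point argument for the Nash system.}
In a fixed regime, the equations have the form
\[
\cl u_i+B\cdot\nabla u_i=O(1+|\nabla u_i|^2),\qquad |B|=O(1+|\nabla u|),
\]
where the linear parabolic operator $\cl$ and the drift $B$ are common to all players.
\emph{(i) H\"older estimate:} We extend $\cl$ to an operator in $(x,y)$ that is close to the generator of a reflection coupling, but is still uniformly elliptic. On $\sum_i\cosh(\gamma(u_i(t,x)-u_i(t,y)))$ it produces the positive term $|\nabla u(t,x)|^2+|\nabla u(t,y)|^2$. This term contains the gradients of \emph{all} players, so it absorbs the drift. One comparison with $\delta\log(1+\kappa|x-y|^{1/2})$ then gives the estimate (Proposition~\ref{prop:holder}).
\emph{(ii) Gradient bound and solvability:} The same construction with a quadratic barrier gives a linear gradient inequality (Lemma~\ref{lem:lin}). This inequality solves the truncated system by contraction, and it also turns the H\"older estimate into a gradient bound. The equations are never differentiated.
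\smallskip

The ingredients have well-known origins. Regularity by doubling variables is the method of Ishii and Lions \cite{IL}, and reflection coupling of diffusions is due to Lindvall and Rogers \cite{LR}. Lemma~\ref{lem:lin} is a simple variant of the scalar estimates of Priola and Wang \cite{PW} and Porretta and Priola \cite{PP}. Doubling has been applied to systems coupled only in the zero order terms \cite{LN}, and to Nash systems with semimonotone data \cite{CR}. The hyperbolic cosine is the building block of the Lyapunov functions in \cite{BF02,XZ}. Closest in spirit is Kendall's use of a coupling together with convex functions on the target to prove regularity of harmonic maps \cite{Ke}; see also \cite{Pi}. Our contribution is the comparison in (i), which we have not found in the literature on Nash systems, and the short proof that results from it.

\emph{Structure and Organization of the Paper.}
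Section~\ref{sec:setup} describes the game, the assumptions and the Nash system, and compares them with those of \cite{WC}. Section~\ref{sec:solv} contains the proof and ends with the main result, Theorem~\ref{thm:main}. The number of players is fixed throughout. The results of \cite{WC} on uniqueness of equilibria and on the mean field limit are not revisited.

\begin{notation}
Let $T>0$ and $n=Nd$. The symbols $\nabla$ and $\nabla^2$ denote derivatives in space.
\begin{enumerate}[label={(N\arabic*)}]
\item $|\cdot|$ is the Euclidean norm. For $u$ defined on $[0,T]\times\R^n$, $\|u\|$ is the essential supremum of $|u|$, and $\|u\|_\mu=\|e^{-\mu(T-t)}u\|$ for $\mu>0$. For a finite family of functions these two norms denote the maximum over the family.
\item $\Lip(u)$ is the Lipschitz constant of $u$ in $x$, uniformly in $t$, and
\[
\omega_u(\rho)=\sup\{|u(t,x)-u(t,y)|:\ t\in[0,T],\ |x-y|\le\rho\}.
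\]
\item $\cx$ is the space of bounded continuous functions on $[0,T]\times\R^n$ whose gradient exists and is bounded and continuous on $[0,T)\times\R^n$.
\item $\cw$ is the space of bounded continuous functions on $[0,T]\times\R^n$ that belong to the parabolic Sobolev space $W^{1,2}_{q,\mathrm{loc}}((0,T)\times\R^n)$ for every $q<\infty$.
\end{enumerate}
\end{notation}

\section{Regime Switching $N$-player Game and its Nash System}\label{sec:setup}

\subsection{The $N$-player game}
Let $I$ be a Markov chain on $\cs=\{1,\dots,s_0\}$ with generator $Q=(q_{jl})$. Let $W^1,\dots,W^N$ be $d$-dimensional Brownian motions, independent of each other and of $I$. Player $k$ chooses an $\R^m$-valued control $\al^k$, and the state $X=(X^1,\dots,X^N)\in\R^n$ evolves by
\begin{equation}\label{eq:sde}
dX^k_s=b^k(s,X_s,\al^k_s,I_s)\,ds+\sigma^k(s,X_s,I_s)\,dW^k_s .
\end{equation}
Starting at time $t$, this player minimizes $\E\big[\int_t^Tf^k(s,X_s,\al^k_s,I_s)\,ds+g^k(X_T,I_T)\big]$.

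\subsection{Assumptions}

\begin{hypothesis}\label{hyp}
All coefficients are Borel measurable. There are positive constants $L,\lambda,\nu_1,\nu_2$ such that the following hold for every player $k$, every regime $j$ and all values of the other arguments.
\begin{enumerate}[label={(H\arabic*)}]
\item\label{H1} $b^k(t,x,\al,j)=b_1^k(t,x,j)+b_2^k(t,j)\al$, where $|b_1^k|\le L$ and $|b_2^k|\le L$.
\item\label{H2} The function $f(\al)=f^k(t,x,\al,j)$ is continuously differentiable on $\R^m$, and
\begin{gather*}
|f(\al)|\le L(1+|\al|^2),\qquad |\nabla_\al f(\al)|\le L(1+|\al|),\\
f(\al')-f(\al)-\nabla_\al f(\al)\cdot(\al'-\al)\ge\lambda|\al'-\al|^2 .
\end{gather*}
\item\label{H3} $\sigma^k$ is continuous in $(t,x)$ and $L$-Lipschitz in $x$, and $\nu_1\Id\le\sigma^k(\sigma^k)^\top\le\nu_2\Id$.
\item\label{H4} $|g^k|\le L$, $g^k$ is $L$-Lipschitz in $x$, and $0\le q_{jl}\le L$ for $l\neq j$.
\end{enumerate}
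\end{hypothesis}

The next assumption is used only to show that the solution is classical.

\begin{hypothesis}\label{hyp:reg}
Each $\sigma^k$ is locally Lipschitz in $(t,x)$. Each $b^k$ and $f^k$ is continuous in $(t,x,\al)$, and is Lipschitz in $x$ uniformly on bounded sets of $(t,x,\al)$.
\end{hypothesis}

\begin{remark}\label{rem:hyp}
Hypothesis~\ref{hyp} is weaker than \cite[Hypothesis 2.3]{WC}, since we omit all conditions of differentiability and convexity in $x$. We also omit the requirement that the constant $L'$ in the bound $|\nabla_\al f|\le L'(1+|\al|)$ be less than $\lambda$. That requirement has to be dropped, because strong convexity forces $L'\ge2\lambda$.

The assumptions of \cite{WC} also imply Hypothesis~\ref{hyp:reg} once $f^k$ is continuous in $t$. Indeed, $\nabla_xf^k$ is $L$-Lipschitz there, so Taylor's formula gives $|\nabla_xf^k|\le 2L(1+|\al|^2)+L$.
\end{remark}

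\subsection{The Nash system}
We first record the standard properties of the optimal action.

\begin{lemma}\label{lem:alpha}
Under Hypothesis~\ref{hyp}, for each $z\in\R^d$ the function
\begin{equation}\label{eq:ham}
\al\longmapsto f^k(t,x,\al,j)+z\cdot b^k(t,x,\al,j)
\end{equation}
has a unique minimizer $\hat\al^k(t,x,z,j)$. The map $\hat\al^k$ is Borel and $\frac{L}{2\lambda}$-Lipschitz in $z$, and $|\hat\al^k|\le\frac{L}{2\lambda}(1+|z|)$.
\end{lemma}

\begin{proof}
The function \eqref{eq:ham} is strongly convex, so it has a unique minimizer, characterized by $\nabla_\al f^k=-(b_2^k)^\top z$. Thus $\hat\al^k$ has a Borel graph and is Borel. By \ref{H2},
\[
2\lambda|\al-\al'|\le|\nabla_\al f^k(t,x,\al,j)-\nabla_\al f^k(t,x,\al',j)|.
\]
Apply this to the minimizers for two values of $z$, and then to one minimizer and $\al'=0$.
\end{proof}

For $p=(p_1,\dots,p_N)\in(\R^n)^N$, let $p_{i,k}\in\R^d$ be the $k$-th block of $p_i$. Define
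\begin{align*}
B(t,x,p,j)&=\big(b^k(t,x,\hat\al^k(t,x,p_{k,k},j),j)\big)_{1\le k\le N}\in\R^n,\\
F_i(t,x,p,j)&=f^i(t,x,\hat\al^i(t,x,p_{i,i},j),j),\\
H_i(t,x,p,j)&=B(t,x,p,j)\cdot p_i+F_i(t,x,p,j).
\end{align*}
By Lemma~\ref{lem:alpha}, $H_i$ is Lipschitz in $p$ on bounded sets of $p$, uniformly in $(t,x,j)$, and there is a constant $K_0$ such that
\begin{equation}\label{eq:structure}
|B|\le K_0(1+|p|),\qquad |F_i|\le K_0(1+|p_i|^2).
\end{equation}
Let $a_j(t,x)=\frac12\diag\big(\sigma^k(\sigma^k)^\top(t,x,j)\big)_{1\le k\le N}$ and $\cl_j=\partial_t+\tr(a_j\nabla^2)$. We write $v_i^j(t,x)$ for the value of player $i$ in regime $j$, and put
\[
v^j=(v_1^j,\dots,v_N^j),\qquad (Qv)_i^j=\sum_{l\in\cs}q_{jl}(v_i^l-v_i^j).
\]
The Nash system is
\begin{equation}\label{eq:Nash}\tag{Nash-HJB}
\cl_jv_i^j+H_i(t,x,\nabla v^j,j)+(Qv)_i^j=0,\qquad v_i^j(T,\cdot)=g^i(\cdot,j),
\end{equation}
for $1\le i\le N$ and $j\in\cs$.

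\begin{definition}\label{def:sol}
A solution of \eqref{eq:Nash} is a family $v=(v_i^j)$ in $\cw$ that takes the terminal values and satisfies the equations almost everywhere. It is classical if each $v_i^j$ is of class $C^{1,2}$ on $[0,T)\times\R^n$ and the equations hold at every point of that set.
\end{definition}

\begin{remark}\label{rem:reading}
(a) In the system displayed in \cite{WC}, the sums over $k$ contain $b^i$ and $(\sigma^i)^\top\sigma^i$. We read these as misprints for $b^k$ and $\sigma^k(\sigma^k)^\top$. The latter are the coefficients of the generator of \eqref{eq:sde}, and they are the ones used in the It\^o expansions of \cite{WC}.

(b) No time regularity of $f^k$ is stated in \cite{WC}, and without it there need not be a classical solution. For example, if $f^k=|\al|^2+h(t)$ and $g^k=0$, the solution is $v_i^j=\int_t^Th(s)\,ds$, and $h$ may have a jump. This is the reason for the two notions in Definition~\ref{def:sol}.
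\end{remark}

\section{Unique Solvability of the Nash System}\label{sec:solv}

\subsection{Strategy of proof}
Hypothesis~\ref{hyp} is in force from now on. For $R>0$ let $\chi_R(p)=\min\{1,(R+1-|p|)^+\}$, and consider the truncated system
\begin{equation}\label{eq:tNash}\tag{t-Nash-HJB}
\cl_jv_i^j+\chi_R(\nabla v^j)H_i(t,x,\nabla v^j,j)+(Qv)_i^j=0,\qquad v_i^j(T,\cdot)=g^i(\cdot,j).
\end{equation}
The function $\chi_RH_i$ is bounded and globally Lipschitz in $p$. We solve this system by contraction, and then bound the gradient of its solution independently of $R$. For large $R$ the truncation is therefore inactive.

When a regime is fixed, we write $a$ and $\cl$ for $a_j$ and $\cl_j$. By \ref{H3}, $a$ is bounded and continuous, $a\ge\nu\Id$, and $a$ is $\Lambda$-Lipschitz in $x$ for the operator norm, where $\nu=\nu_1/2$ and $\Lambda=L\sqrt{\nu_2}$. Differential inequalities are understood almost everywhere.

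\subsection{Linear preliminaries}
We quote three textbook facts about scalar linear equations. The third is needed only for classical regularity.

\begin{enumerate}[label={(F\arabic*)},leftmargin=*,itemsep=4pt]
\item\label{F1} \emph{Weak maximum principle} (\cite{Kr}, \cite[Theorem 7.1]{Li}). Let $D$ be a bounded open subset of a Euclidean space. Let $A$ and $\beta$ be bounded and measurable on $(0,T)\times D$, with $A$ symmetric and uniformly positive definite. Suppose that $w$ is continuous on $[0,T]\times\overline D$, belongs to $W^{1,2}_{q,\mathrm{loc}}((0,T)\times D)$ for all $q<\infty$, and satisfies
\[
\partial_tw+\tr(A\nabla^2w)+\beta\cdot\nabla w\ge0 .
\]
If $w\le0$ on $\{T\}\times\overline D$ and on $[0,T]\times\partial D$, then $w\le0$ everywhere.

\item\label{F2} \emph{Solvability} (\cite[Chapter IV, \S\S9--10, and Lemma II.3.3]{LSU}). If $h$ is bounded and measurable and $g$ is bounded and Lipschitz, there is $u\in\cw$ with $\cl u=h$ and $u(T,\cdot)=g$. Its gradient is locally H\"older continuous on $[0,T)\times\R^n$.

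\item\label{F3} \emph{Regularity} (\cite[Chapter 1, Theorem 12]{Fr}, applied after a cutoff). Suppose in \ref{F2} that $a$ is locally Lipschitz in $(t,x)$. Suppose also that, on $[0,T)\times\R^n$, $h$ is continuous and is H\"older continuous in $x$ uniformly on compact sets. Then $u\in C^{1,2}([0,T)\times\R^n)$.
\end{enumerate}

The whole-space form of \ref{F2} follows from the Dirichlet problem in the usual way. For $g$ with two bounded derivatives, solve on large balls with boundary values $g$. Then pass to the limit using the interior $W^{1,2}_q$ estimates and the bound $|u-g|\le C(T-t)$ given by \ref{F1}. For Lipschitz $g$, approximate uniformly.

If $w$ is bounded, \ref{F1} remains true when $D$ is any open set and $A$ is uniformly positive definite only over compact subsets of $D$. Indeed, for a large constant $c$ and any $\eta>0$, the function $w(t,z)-\eta e^{c(T-t)}(1+|z|^2)$ satisfies the same differential inequality. It is negative for $z$ outside a compact subset of $D$. Apply \ref{F1} on a relatively compact neighborhood of that subset, and let $\eta\to0$. We use \ref{F1} in this form.

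In particular, the solution in \ref{F2} is unique. Moreover, for $u\in\cw$ and bounded measurable $\beta$,
\begin{equation}\label{eq:sup}
\|u\|_\mu\le\|u(T,\cdot)\|+\mu^{-1}\|\cl u+\beta\cdot\nabla u\|_\mu .
\end{equation}
This follows by comparing $\pm u$ with $\|u(T,\cdot)\|+\mu^{-1}e^{\mu(T-t)}\|\cl u+\beta\cdot\nabla u\|_\mu$.

\subsection{The two-point operator}
Fix a regime. For $x\ne y$, let $r=|x-y|$ and let $\Pi$ be the orthogonal projection onto the line spanned by $x-y$. Set
\[
r_0=\min\Big\{\frac{\nu^2}{\Lambda^2},\frac1{2n}\Big\},\qquad D_\rho=\{(x,y)\in\R^{2n}:0<r<\rho\}.
\]
We use two choices of a parameter $\ep$, namely $\ep=r$ and $\ep=1/(2n)$. Both satisfy $r\le\ep\le1$ on $D_{r_0}$. With $a_x=a(t,x)$ and $a_y=a(t,y)$, define
\[
G=\nu\Pi+\nu\ep(\Id-\Pi),\qquad
A=\begin{pmatrix}a_x&\frac12(a_x+a_y-G)\\[2pt] \frac12(a_x+a_y-G)&a_y\end{pmatrix},
\]
and let $\cm=\partial_t+\tr(A\nabla^2_{(x,y)})$.

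\begin{lemma}\label{lem:op}
On $(0,T)\times D_{r_0}$ the matrix $A$ is bounded, and $A\ge\frac{\nu\ep}{4}\Id$. For $u\in\cw$ and $\phi\in C^2(0,\infty)$,
\begin{align}
\cm\big[u(t,x)-u(t,y)\big]&=\cl u(t,x)-\cl u(t,y),\label{eq:Mu}\\
\cm\big[\phi(r)\big]&=\nu\Big(\phi''(r)+(n-1)\ep\,\frac{\phi'(r)}{r}\Big).\label{eq:Mphi}
\end{align}
\end{lemma}

\begin{proof}
Boundedness is clear, and \eqref{eq:Mu} holds because the mixed derivatives vanish. The Hessian of $\phi(r)$ in $x$ is $Z=\phi''\Pi+(\phi'/r)(\Id-\Pi)$. Its Hessian in $(x,y)$ is $\left(\begin{smallmatrix}Z&-Z\\-Z&Z\end{smallmatrix}\right)$, so $\cm\phi=\tr(GZ)$. This is \eqref{eq:Mphi}.

Finally, write $\zeta\in\R^{2n}$ as $(\xi+\eta,\xi-\eta)$, so that $|\zeta|^2=2|\xi|^2+2|\eta|^2$. Since $\nu\ep\Id\le G\le\nu\Id$ and $\Lambda r\le\nu\sqrt\ep$,
\begin{align*}
\zeta\cdot A\zeta&=\xi\cdot(2a_x+2a_y-G)\xi+\eta\cdot G\eta+2\xi\cdot(a_x-a_y)\eta\\
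&\ge\nu\big(3|\xi|^2+\ep|\eta|^2-2\sqrt\ep\,|\xi||\eta|\big)
\ge\nu\Big(|\xi|^2+\frac\ep2|\eta|^2\Big)\ge\frac{\nu\ep}4|\zeta|^2.\qedhere
\end{align*}
\end{proof}

The choice $\ep=r$ gives the linear gradient inequality.

\begin{lemma}\label{lem:lin}
For $u\in\cw$ and $0<\rho\le r_0$,
\[
\Lip(u)\le2\Big(\Lip(u(T,\cdot))+\frac{\omega_u(\rho)}{\rho}+\frac{2\rho}{\nu}\|\cl u\|\Big).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the quantity in parentheses, which we may assume finite. Take $\ep=r$, and put
\[
w=u(t,x)-u(t,y),\qquad \phi(r)=\ell\,(2r-r^2/\rho).
\]
On $[0,\rho]$ we have $\phi(r)\ge\ell r$. Hence $w\le\phi$ when $r=0$, $r=\rho$ or $t=T$. By Lemma~\ref{lem:op} and $\rho\le1/(2n)$,
\[
\cm\phi\le\nu\Big(-\frac{2\ell}\rho+2n\ell\Big)\le-\frac{\nu\ell}\rho\le-2\|\cl u\|\le\cm w
\quad\text{on }(0,T)\times D_\rho .
\]
Now \ref{F1} gives $w\le\phi\le2\ell r$ for $r\le\rho$. Larger distances follow by subdividing the segment from $x$ to $y$.
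\end{proof}

\subsection{The truncated Nash system}

\begin{lemma}\label{lem:trunc}
For every $R$, the system \eqref{eq:tNash} has exactly one solution $v$ with components in $\cx\cap\cw$. The norm $\|v\|$ is bounded independently of $R$.
\end{lemma}

\begin{proof}
\emph{Step 1: Contraction.}
Let $u\in\cw\cap\cx$ satisfy $u(T,\cdot)=0$, with $h=\cl u$ bounded. Put $U=e^{-\mu(T-t)}u$, where $\mu\ge r_0^{-2}$. By \eqref{eq:sup}, $\|U\|\le\|h\|_\mu/\mu$. Since $\cl U=\mu U+e^{-\mu(T-t)}h$, we also have $\|\cl U\|\le2\|h\|_\mu$. Lemma~\ref{lem:lin}, applied to $U$ with $\rho=\mu^{-1/2}$, now gives
\begin{equation}\label{eq:contr}
\|u\|_\mu+\|\nabla u\|_\mu\le(5+8/\nu)\,\mu^{-1/2}\|h\|_\mu .
\end{equation}
For $v\in\cx^{Ns_0}$, use \ref{F2} to define $\Gamma v$ by
\[
\cl_j(\Gamma v)_i^j=-\chi_R(\nabla v^j)H_i(t,x,\nabla v^j,j)-(Qv)_i^j,\qquad(\Gamma v)_i^j(T,\cdot)=g^i(\cdot,j).
\]
By Lemma~\ref{lem:lin}, $\Gamma$ maps $\cx^{Ns_0}$ into itself. This space is complete for the norm $\|v\|_\mu+\|\nabla v\|_\mu$. The right-hand side of the equation is a globally Lipschitz function of $(v,\nabla v)$, uniformly in $(t,x)$. Applying \eqref{eq:contr} to the components of $\Gamma v-\Gamma\tilde v$ shows that $\Gamma$ is a contraction for large $\mu$. Its fixed points are exactly the solutions in question.

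\smallskip\noindent
\emph{Step 2: Boundedness.}
Fix $i$ and $j$, and evaluate $\chi_R$, $B$ and $F_i$ at $p=\nabla v^j$. Put
\[
c=\frac{\chi_RF_i}{1+|\nabla v_i^j|^2},\qquad\beta=\chi_RB+c\,\nabla v_i^j .
\]
By \eqref{eq:structure}, $|c|\le K_0$ and $\beta$ is bounded. The equation reads $\cl_jv_i^j+\beta\cdot\nabla v_i^j=-c-(Qv)_i^j$. Thus \eqref{eq:sup} yields
\[
\|v\|_\mu\le L+\mu^{-1}\big(K_0+2s_0L\|v\|_\mu\big).
\]
With $\mu=4s_0L$ we obtain $\|v\|\le2e^{\mu T}(L+K_0/\mu)$.
\end{proof}

\subsection{Estimates independent of the truncation}
The following proposition is the main step. It uses the choice $\ep=1/(2n)$, for which $A$ is uniformly positive definite.

\begin{proposition}\label{prop:holder}
Let $u=(u_1,\dots,u_N)$ have components in $\cx\cap\cw$, and let $\beta(t,x)$ be a measurable vector field. Suppose that, for some $K>0$ and all $i$, we have $\|u_i\|\le K$, $\Lip(u_i(T,\cdot))\le K$, and
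\begin{equation}\label{eq:ineq}
|\cl u_i+\beta\cdot\nabla u_i|\le K(1+|\nabla u_i|^2),\qquad|\beta|\le K(1+|\nabla u|).
\end{equation}
Then there are constants $C$ and $\rho_1\in(0,r_0]$, depending only on $K,N,n,\nu,\Lambda$, such that
\[
\omega_{u_i}(\rho)\le C\rho^{1/4}\qquad\text{for all }i\text{ and all }0<\rho\le\rho_1 .
\]
\end{proposition}

\begin{proof}
Take $\ep=1/(2n)$, so that $A\ge\theta\Id$ on $(0,T)\times D_{r_0}$ with $\theta=\nu/(8n)$. Put
\begin{gather*}
\cm_\beta=\cm+\beta(t,x)\cdot\nabla_x+\beta(t,y)\cdot\nabla_y,\qquad w_i=u_i(t,x)-u_i(t,y),\\
P^2=\sum_{i=1}^N|\nabla w_i|^2=|\nabla u(t,x)|^2+|\nabla u(t,y)|^2,
\end{gather*}
where $P\ge0$ and $\nabla w_i$ is the gradient in $(x,y)$. We compare the two functions
\[
\Phi=\sum_{i=1}^N\big(\cosh(\gamma w_i)-1\big)\qquad\text{and}\qquad\phi(r)=\delta\log\big(1+\kappa\sqrt r\,\big).
\]
The constants are chosen in the order $\gamma,\delta,\rho_1,\kappa$.

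\smallskip\noindent
\emph{Step 1: Lower bound for $\cm_\beta\Phi$.}
By \eqref{eq:Mu} and \eqref{eq:ineq}, $|\cm_\beta w_i|\le K(2+|\nabla w_i|^2)$. The chain rule and $|\sinh|\le\cosh$ give
\begin{align*}
\cm_\beta\cosh(\gamma w_i)&=\gamma^2\cosh(\gamma w_i)\,\nabla w_i\cdot A\nabla w_i+\gamma\sinh(\gamma w_i)\,\cm_\beta w_i\\
&\ge\gamma\cosh(\gamma w_i)\big((\gamma\theta-K)|\nabla w_i|^2-2K\big).
\end{align*}
Choose $\gamma=1+(K+1)/\theta$ and sum over $i$. Since $|w_i|\le2K$,
\begin{equation}\label{eq:lower}
\cm_\beta\Phi\ge P^2-C_1,\qquad C_1=2NK\gamma\cosh(2\gamma K).
\end{equation}

\smallskip\noindent
\emph{Step 2: Upper bound for $\cm_\beta\phi$.}
For every $\kappa>0$, the function $\phi$ is increasing and concave, and it satisfies
\[
\phi''+\frac{\phi'}{2r}=-\frac{(\phi')^2}{\delta}.
\]
We use \eqref{eq:Mphi} with $(n-1)\ep\le\frac12$, the bound $|\beta(t,x)-\beta(t,y)|\le2K(1+P)$, and Young's inequality. They give
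\[
\cm_\beta\phi\le-\frac\nu\delta(\phi')^2+2K(1+P)\phi'\le P^2+1-\Big(\frac\nu\delta-2K^2\Big)(\phi')^2 .
\]
Choose $\delta=\nu/(2K^2+C_1+1)$ and $\rho_1=\min\{r_0,\delta/4\}$. If $\kappa\sqrt{\rho_1}\ge1$, then for $0<r\le\rho_1$,
\[
\phi'(r)\ge\phi'(\rho_1)=\frac{\delta}{2\rho_1}\cdot\frac{\kappa\sqrt{\rho_1}}{1+\kappa\sqrt{\rho_1}}\ge1 .
\]
For every such $\kappa$ we conclude from \eqref{eq:lower} that
\begin{equation}\label{eq:compare}
\cm_\beta\phi\le P^2-C_1\le\cm_\beta\Phi\qquad\text{on }(0,T)\times D_{\rho_1}.
\end{equation}

\smallskip\noindent
\emph{Step 3: Comparison.}
We have $\Phi\le N\cosh(2\gamma K)$ everywhere, $\Phi=0$ at $r=0$, and $|w_i|\le Kr$ at $t=T$. Hence, when $r=0$, $r=\rho_1$ or $t=T$,
\[
\Phi\le C_2r,\qquad C_2=N\cosh(2\gamma K)\,(\gamma K+1/\rho_1).
\]
Choose $\kappa\ge\rho_1^{-1/2}$ so large that $\phi(\rho_1)\ge C_2\rho_1$. By concavity, $\phi(r)\ge C_2r$ on $[0,\rho_1]$. The field $\beta$ is bounded because $u_i\in\cx$, and the size of this bound plays no role in \ref{F1}. So \eqref{eq:compare} and \ref{F1} give $\Phi\le\phi$ on $[0,T]\times D_{\rho_1}$. Since $\gamma\ge1$, it follows that on this set
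\[
\tfrac12w_i^2\le\Phi\le\phi(r)\le\delta\kappa\sqrt r .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:grad}
There is a constant $C_*$, independent of $R$, such that the solution of \eqref{eq:tNash} satisfies $|\nabla v^j|\le C_*$ on $[0,T)\times\R^n$ for every $j\in\cs$.
\end{proposition}

\begin{proof}
Fix $j$. Let $u=v^j$ and $M=\sup|\nabla u|$, which is finite. By Lemma~\ref{lem:trunc}, $v$ and $Qv$ are bounded independently of $R$. By \eqref{eq:structure}, Proposition~\ref{prop:holder} therefore applies with $\beta=\chi_R(\nabla u)B(t,x,\nabla u,j)$ and with $K$ independent of $R$. Moreover $\|\cl u_i\|\le C(1+M^2)$, where from now on $C$ denotes constants independent of $R$. Lemma~\ref{lem:lin} gives
\[
M\le C\big(1+\rho^{-3/4}+\rho M^2\big)\qquad\text{for all }0<\rho\le\rho_1 .
\]
Either $M\le\rho_1^{-7/8}$, or we may take $\rho=M^{-8/7}$ and obtain $M\le C(1+2M^{6/7})$. In both cases $M$ is bounded independently of $R$.
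\end{proof}

We can now prove the main result. By Remark~\ref{rem:hyp} it contains \cite[Theorem 2.14]{WC}, read as in Remark~\ref{rem:reading}.

\begin{theorem}\label{thm:main}
Under Hypothesis~\ref{hyp}, the system \eqref{eq:Nash} has exactly one solution, in the sense of Definition~\ref{def:sol}, that is bounded and continuous on $[0,T]\times\R^{Nd}$ and has a bounded continuous spatial gradient on $[0,T)\times\R^{Nd}$. The solution and its gradient are bounded in terms of $N,d,s_0,T,L,\lambda,\nu_1,\nu_2$ alone. If Hypothesis~\ref{hyp:reg} also holds, the solution is classical.
\end{theorem}

\begin{proof}
For $R\ge C_*$, the solution of \eqref{eq:tNash} satisfies $\chi_R(\nabla v^j)=1$, so it solves \eqref{eq:Nash}. Its bounds are those of Lemma~\ref{lem:trunc} and Proposition~\ref{prop:grad}. Any two solutions of \eqref{eq:Nash} with components in $\cx$ solve \eqref{eq:tNash} for a common large $R$. They coincide by Lemma~\ref{lem:trunc}.

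Now assume Hypothesis~\ref{hyp:reg}. Let $\psi_1,\psi_2$ be the functions \eqref{eq:ham} at two values of $(t,x)$, with minimizers $\al_1,\al_2$. Strong convexity gives
\[
2\lambda|\al_1-\al_2|^2\le(\psi_1-\psi_2)(\al_2)-(\psi_1-\psi_2)(\al_1).
\]
Together with Lemma~\ref{lem:alpha}, this shows that $\hat\al^k$ is continuous, and is $\frac12$-H\"older in $x$ uniformly on bounded sets. The same is then true of $H_i$. Since $v=\Gamma v$, its gradient is locally H\"older by \ref{F2}. Hence \ref{F3} applies to each equation, with $h=-H_i(t,x,\nabla v^j,j)-(Qv)_i^j$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:alpha} and Theorem~\ref{thm:main}, the feedback controls $\hat\al^k(t,x,\nabla_{x^k}v_k^j(t,x),j)$ are bounded, as observed in \cite{WC}.
\end{remark}

\section{Conclusion}
We have proved that, under Hypothesis~\ref{hyp}, the regime switching Nash system has a unique bounded solution with bounded continuous gradient. The proof consists of one contraction and three comparisons with explicit barriers: an exponential in time, a parabola in $|x-y|$, and a logarithm in $|x-y|$. The a priori estimates rest on two features of the game. In each regime all players face the same controlled generator, and each running cost is quadratic only in that player's own gradient. Once the values are bounded, regime switching contributes only a bounded source term. The constants depend on $N$, so these estimates do not address the mean field limit.

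\begin{thebibliography}{99}

\bibitem{BF00}
A.~Bensoussan and J.~Frehse.
\newblock Stochastic games for $N$ players.
\newblock {\em J. Optim. Theory Appl.}, 105:543--565, 2000.

\bibitem{BF02}
A.~Bensoussan and J.~Frehse.
\newblock Smooth solutions of systems of quasilinear parabolic equations.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 8:169--193, 2002.

\bibitem{CD}
R.~Carmona and F.~Delarue.
\newblock {\em Probabilistic Theory of Mean Field Games with Applications II}.
\newblock Springer, 2018.

\bibitem{CR}
M.~Cirant and D.~F. Redaelli.
\newblock A priori estimates and large population limits for some nonsymmetric Nash systems with semimonotonicity.
\newblock arXiv:2406.10822, 2024.

\bibitem{Fr}
A.~Friedman.
\newblock {\em Partial Differential Equations of Parabolic Type}.
\newblock Prentice-Hall, 1964.

\bibitem{IL}
H.~Ishii and P.-L. Lions.
\newblock Viscosity solutions of fully nonlinear second-order elliptic partial differential equations.
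\newblock {\em J. Differential Equations}, 83:26--78, 1990.

\bibitem{J1}
J.~Jackson.
\newblock Global existence for quadratic FBSDE systems and application to stochastic differential games.
\newblock arXiv:2110.01588, 2021.

\bibitem{J2}
J.~Jackson.
\newblock On quasilinear parabolic systems and FBSDEs of quadratic growth.
\newblock arXiv:2206.08334, 2022.

\bibitem{Ke}
W.~S. Kendall.
\newblock Probability, convexity, and harmonic maps II. Smoothness via probabilistic gradient inequalities.
\newblock {\em J. Funct. Anal.}, 126:228--257, 1994.

\bibitem{Kr}
N.~V. Krylov.
\newblock Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation.
\newblock {\em Siberian Math. J.}, 17:226--236, 1976.

\bibitem{LSU}
O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva.
\newblock {\em Linear and Quasi-linear Equations of Parabolic Type}.
\newblock American Mathematical Society, 1968.

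\bibitem{LN}
O.~Ley and V.~D. Nguyen.
\newblock Gradient bounds for nonlinear degenerate parabolic equations and application to large time behavior of systems.
\newblock arXiv:1407.3116, 2014.

\bibitem{Li}
G.~M. Lieberman.
\newblock {\em Second Order Parabolic Differential Equations}.
\newblock World Scientific, 1996.

\bibitem{LR}
T.~Lindvall and L.~C.~G. Rogers.
\newblock Coupling of multidimensional diffusions by reflection.
\newblock {\em Ann. Probab.}, 14:860--872, 1986.

\bibitem{Pi}
J.~Picard.
\newblock Smoothness of harmonic maps for hypoelliptic diffusions.
\newblock {\em Ann. Probab.}, 28:643--666, 2000.

\bibitem{PP}
A.~Porretta and E.~Priola.
\newblock Global Lipschitz regularizing effects for linear and nonlinear parabolic equations.
\newblock {\em J. Math. Pures Appl.}, 100:633--686, 2013.

\bibitem{PW}
E.~Priola and F.-Y. Wang.
\newblock Gradient estimates for diffusion semigroups with singular coefficients.
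\newblock {\em J. Funct. Anal.}, 236:244--264, 2006.

\bibitem{WC}
M.~Wang and P.~Chakraborty.
\newblock $N$-player stochastic differential games with regime switching and mean field convergence.
\newblock arXiv:2502.18333, 2025.

\bibitem{XZ}
H.~Xing and G.~\v{Z}itkovi\'c.
\newblock A class of globally solvable Markovian quadratic BSDE systems and applications.
\newblock {\em Ann. Probab.}, 46:491--550, 2018.

\end{thebibliography}

\end{document}
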